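# Requential Coding Pays Twice: Reading the Code Length off the Teacher's Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn about a model from its compressed size, we need to know what that size measures. Requential coding describes a student model by transmitting samples from a teacher trained alongside it, at a cost equal to their cumulative KL divergence. So far this cost has been found by running the experiment. We characterize it for Bayesian teachers and students with an arbitrary prior, assuming only that likelihood ratios are bounded by $R$. Up to constant factors in length and training time, the code length is the area between the teacher's loss curve and its final loss. More precisely, up to a factor $1\pm\varepsilon$ and a rescaling of time by $\mathrm{poly}(R/\varepsilon)$, it is this area plus a second area with the KL divergences reversed. The constants depend only on $R$ and $\varepsilon$. The student thus pays once for what the teacher learns and once for the teacher's early mistakes. A regular $d$-parameter model costs $d\ln T$ nats, twice the optimum, and freezing the trained teacher removes the second payment. The main tool is a dimension-free reverse hypercontractive inequality for Bayes mixtures. For gradient flow on log-linear models the area still bounds the code, but on quadratic losses the factor $2$ becomes at most $1/2$.

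## 1 Introduction

Compression gives a way to ask how much a model has learned. The answer is useful only if the code charges for learned structure and little else. Codes for the weights also charge for unused parameters, and codes for the training data also charge for noise.

Qiu et al. [1] designed *requential coding* to avoid both charges. A teacher trains on real data, a student trains on samples from the evolving teacher, and the code pays for the divergence between the two. Their experiments indicate that this cost reflects the learnable information in the data. Their theorems show that the message length is controlled by the cumulative divergence, but do not bound the divergence itself.

We ask *what a learner pays for being taught by a copy of itself that is still learning*. We study the ideal case, in which both copies perform exact Bayesian inference. Even here the student is misspecified. It believes its data are exchangeable, whereas they come from a drifting source whose early samples contradict its later ones. It is not evident that such a student tracks its teacher at a cost independent of dimension.

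We show that it does, for every prior with bounded likelihood ratios. The cost is governed by the area above the teacher's final loss, which is the *prequential heuristic* that Qiu et al. include as a non-rigorous baseline. The sharp form of the result is a symmetrized area, determined by the teacher's checkpoints alone (Section 3).

Several consequences follow. The code ignores information that does not yet improve prediction, and on power-law learning curves it is within a constant factor of the best possible model compressor (Section 4.1). In parametric models it is asymptotically twice as long as necessary (Section 4.2). In Gaussian parametric models, the best possible student lowers this factor only to the golden ratio (Section 4.3). Gradient flow obeys a similar upper bound, but with a different constant (Section 4.4).

## 2 Background

We review the code, the heuristic, and the results closest to ours. All lengths and divergences are in nats.

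**Requential Coding.** At step $t$, a sample $X_t$ from the teacher $Q_t$ is transmitted by relative entropy coding, with the student $P_t$ as reference. Both parties then update the student on $X_t$ [1, 2]. A call costs $\mathrm{KL}(Q_t\|P_t)$ in expectation, plus a logarithmic overhead [1, 3]. We study the basic scheme of [1], in which the teacher runs the student's algorithm on real data at the same pace, without smoothing or iso-loss projection.

**The Prequential Heuristic.** The area under the loss curve is the length of a code for the training data. The part above the final loss is often taken as the size of the model [2, 4], and is also called excess description length [5]. Finzi et al. [2, Appendix B.2] argue informally that this area approximates the requential code of a frozen teacher, and they expect a moving teacher to do better. For Bayesian learners whose area grows slowly, we prove the first statement and reverse the second.

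**Redundancy of Bayes Mixtures.** The cumulative excess loss of a Bayesian learner on real data, its *regret*, equals the mutual information between the parameter and the sample. It is well understood [6, 7, 8], and is asymptotic to $\frac d2\ln T$ in regular $d$-parameter families [7]. Comparing the student with distributions near the truth gives bounds in terms of this regret. However, regret is measured against the true distribution, and it can grow linearly while the learner's predictions barely move (Section 4.1). We instead use the mutual information between past and future samples, the predictive information of Bialek et al. [9]. Bayesian learners trained by other learners also appear in iterated learning [10], where the question is whether a hypothesis survives many generations.

**Reverse Hypercontractivity.** These inequalities compare $L^p$ quasi-norms, $p<1$, of a positive function before and after noise is applied [11, 12]. They extend from one coordinate to many with no loss. We borrow that tensorization argument. In our inequality, halving the sample plays the role of noise.

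## 3 The Requential Code of a Bayesian Learner

We define the teacher and student (Section 3.1), state the characterization (Section 3.2), and describe the inequality behind it (Section 3.3).

### 3.1 Setting

Let $\mathcal P$ be a set of positive distributions on a countable space $\mathcal X$ such that

$$p(x)\le R\,p'(x)\qquad\text{for all }p,p'\in\mathcal P,\ x\in\mathcal X,$$

and put $b=\ln R$. For example, mixing any class of models on $V$ outcomes with the uniform distribution at weight $a$ gives $R\le V/a$. This is the prediction smoothing used in the generalization bounds of [1].

Draw $p$ from an arbitrary prior $\pi$ on $\mathcal P$, and draw real data $Z_0,Z_1,\ldots$ independently from $p$. Their marginal law is

$$M(z_0,\ldots,z_{n-1})=\int\prod_{i<n}p(z_i)\,\pi(dp).$$

The teacher and student apply the same rule to different data:

$$Q_t=M(\,\cdot\mid Z_{<t}),\qquad X_t\sim Q_t,\qquad P_t=M(\,\cdot\mid X_{<t}).$$

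Each $X_t$ is drawn with fresh randomness. The expected code length is

$$L(T)=\sum_{t<T}\mathbb E\,\mathrm{KL}(Q_t\|P_t)=\mathbb E\,\mathrm{KL}(Q_0\otimes\cdots\otimes Q_{T-1}\,\|\,M). \tag{1}$$

The second expression follows from the chain rule. It shows that one coding call can transmit the whole run, with total overhead $O(\ln(2+L(T)))$.

Let $h_t=\mathbb E[-\ln Q_t(Z_t)]$ be the teacher's loss curve, and assume $h_0<\infty$. By exchangeability, $h_t-h_T=\mathbb E\,\mathrm{KL}(Q_T\|Q_t)$ for $t\le T$. We define the area above the final loss, the reverse area, and their sum:

$$A(T)=\sum_{t<T}(h_t-h_T)=\sum_{t<T}\mathbb E\,\mathrm{KL}(Q_T\|Q_t),$$

$$\widetilde A(T)=\sum_{t<T}\mathbb E\,\mathrm{KL}(Q_t\|Q_T),\qquad S(T)=A(T)+\widetilde A(T).$$

All three are nondecreasing, because $(Q_t)$ is a martingale and KL is convex. The two areas agree within a factor $1+b$ (Lemma A.1).

### 3.2 Code Length

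**Theorem 3.1 (The loss curve controls the code).** *For every prior and every $T\ge1$,*

$$\tfrac12A(\lfloor T/2\rfloor)\ \le\ L(T)\ \le\ (3+4\ln R)\sum_{t<T}(h_t-h_{3T})\ \le\ (3+4\ln R)\,A(3T).$$

*The lower bound holds for every student update rule, Bayesian or not.*

The order $\ln R$ is necessary. Take the uniform prior on two coins with biases $\tau$ and $1-\tau$. Then $A(T)\le I(p;Z_{<T})\le\ln2$ for all $T$. But $X_0\ne Z_0$ with probability $1/2$, so $L(2)\sim\frac12\ln R$ as $\tau\to0$.

A larger rescaling of time identifies the leading constant.

**Theorem 3.2 (The code is the symmetrized area).** *Let $0<\varepsilon\le1$, and let $K\ge(6R/\varepsilon)^4$ be an integer. For every prior and every $T\ge1$,*

$$(1-\varepsilon)\,S(\lfloor T/K\rfloor)\ \le\ L(T)\ \le\ (1+\varepsilon)\,S(KT).$$

**Interpretation.** The area $A$ is the cost of conveying what the teacher ends up knowing. The reverse area $\widetilde A$ is the cost of coding the teacher's early samples with that knowledge as the reference. A Bayesian student's total cost does not depend on the order of its data, so we may imagine that it receives the late samples first. It then pays these two costs in turn.

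### 3.3 Method

The loss curve describes how $M$ behaves on real data. Equation (1) asks how $M$ behaves on synthetic data, which may fall in a region of exponentially small $M$-probability. We bridge the two with a triangle inequality for KL that holds once the sample size is doubled. Call a distribution $q$ *admissible* if $|\ln(p/q)|\le b$ everywhere for every $p\in\mathcal P$. Every mixture of members of $\mathcal P$ is admissible.

**Theorem 3.3 (Triangle inequality for mixtures).** *Let $q_1,\ldots,q_n$ be admissible and let $\mu=\bigotimes_i(q_i\otimes q_i)$. For every distribution $\rho$ on $\mathcal X^{2n}$,*

$$\mathrm{KL}(q_1\otimes\cdots\otimes q_n\,\|\,M)\ \le\ \mathrm{KL}(\rho\|M)+(1+2b)\,\mathrm{KL}(\rho\|\mu).$$

Both divergences on the right are expectations under $\rho$, which we are free to choose. We take $\rho$ to be the law of future real data given past real data, and both become sums of loss differences. For Theorem 3.2, we also pretrain the student on samples from a later teacher. This cannot decrease the total cost, and it makes the student nearly stationary during the original run.

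## 4 Understanding Requential Coding through the Learning Curve

To judge a compressor we need a lower bound for all compressors. The following is a form of the standard relation between regret and two-part codes [6, 13].

**Proposition 4.1.** *Consider a prefix-free code for a model. The encoder may know $p$, and may share independent randomness with the decoder. If the decoded model has expected loss $\ell$, then the expected code length is at least $A(s)-s(\ell-h_s)$ for every $s\ge0$.*

Proofs for this section are in Appendices C–E.

### 4.1 The Code Ignores Information That Does Not Yet Improve Prediction

Let a sample be a uniform input $i\in\{1,\ldots,m\}$, together with a label that equals a hidden sign $\theta_i$ with probability $3/4$. The signs are independent and uniform, and $R=3$. The teacher predicts a uniform label on every unseen input, so $0\le h_0-h_t\le t/m$.

The regret $I(p;Z_{<T})$ is at least $0.13\,T-T^2/m$, while Theorem 3.1 gives $L(T)\le23\,T^2/m$. When $m\gg T^2$, the teacher's posterior absorbs information at a linear rate and the code charges almost nothing. This matches the behavior on random strings reported in [1].

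When prediction does improve, the code grows at the best possible rate.

**Corollary 4.2 (Power laws).** *Suppose $h_t-h_\infty\sim ct^{-\beta}$ with $c>0$ and $0<\beta<1$. Then $L(T)=\Theta(T^{1-\beta})$. For each large $T$ there is a checkpoint $t\in[\lfloor T/2\rfloor,T)$ such that every code matching the expected loss of $P_t$ has expected length at least $c'L(T)$. The constant $c'>0$ depends only on $\beta$ and $R$.*

In particular, the code length per sample, which drives the generalization bound in [1], decays with the same exponent as the reducible loss.

### 4.2 A Teacher That Is Still Learning Doubles the Code

An alternative is to finish training the teacher, freeze $Q_T$, and send $n$ of its samples to the same student. We show in Appendix B that this costs

$$L_{\mathrm{frozen}}(T,n)\le\Bigl(1+(2+4b)\frac nT\Bigr)A(T+2n). \tag{2}$$

The reverse area is absent. When $A$ grows slowly, rescaling time has no first-order effect, and the comparison becomes exact.

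**Corollary 4.3 (Paying twice).** *Suppose $A(2T)/A(T)\to1$.*

1. *The requential code satisfies $L(T)\sim A(T)+\widetilde A(T)$.*
2. *For a fixed integer $k\ge1$, the frozen teacher with $n=\lfloor T/k\rfloor$ costs at most $(1+(2+4b)/k+o(1))A(T)$.*
3. *Each scheme has a student checkpoint with expected loss at most $h_T+O(A(T)/T)$. Every code reaching such a loss has expected length at least $(1-o(1))A(T)$.*

*If $\mathcal X$ is finite and $I(p;Z_{<T})\to\infty$, the hypothesis holds automatically, and*

$$L(T)\sim2A(T)\sim2I(p;Z_{<T}).$$

The last statement needs no smoothness or identifiability, so it includes singular models. For a regular $d$-parameter family it gives $L(T)\sim d\ln T$, against the classical $\frac d2\ln T$.

### 4.3 Can a Better Student Avoid the Second Payment?

Gaussian models violate the ratio bound, but can be solved directly. They show that the factor $2$ also occurs beyond slowly growing areas, and that changing the student need not remove it.

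**Proposition 4.4.** *Let $Z_t=\theta+\xi_t$ have finitely or countably many coordinates. Let the noise be standard normal, and let $\theta_i\sim\mathcal N(0,\lambda_i)$ be independent, with $\lambda_i>0$ and $\sum_i\lambda_i<\infty$.*

1. *For every such spectrum, $L(T)\sim2A(T)$.*
2. *With finitely many coordinates, the minimum cost over all student update rules is asymptotic to $\frac{1+\sqrt5}{2}A(T)$.*

### 4.4 Gradient Flow Keeps the Upper Bound but Changes the Constant

In the experiments of [1], the requential code lies below the heuristic. Gradient dynamics can produce this ordering.

Let $p_w(x)=p_0(x)\exp(w\cdot\phi(x)-\Psi(w))$ be a log-linear family, with $\Psi$ finite on $\mathbb R^d$. Let $h(w)$ be its loss on a fixed data distribution with finite feature mean, which need not belong to the family. The teacher $w_t$ and student $v_t$ follow

$$\dot w=-\nabla h(w),\qquad \dot v=-\nabla_v\mathrm{KL}(p_w\|p_v),\qquad v_0=w_0.$$

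Put $Q_t=p_{w_t}$, $P_t=p_{v_t}$ and $h_t=h(w_t)$. Define $L$, $\widetilde A$ and $A=\int_0^T(h_t-h_T)\,dt$ with integrals in place of sums. This idealizes large-batch training, with lengths in units of batch size divided by learning rate.

**Proposition 4.5.** *If $|\ln(Q_t/Q_T)|\le b$ for all $t\le T$, then $L(T)\le(5+4b)A(T)$ in every dimension. If instead $\Psi$ is quadratic, then*

$$\mathrm{KL}(Q_t\|P_t)=\tfrac14t^2h_t''\qquad\text{and}\qquad L(T)\le\tfrac12A(T).$$

On the Gaussian location family, then, Bayesian learning costs twice its area and gradient flow costs at most half of its own. Whether the heuristic overestimates the code depends on the learning algorithm.

## 5 Discussion

For Bayesian learners, the requential code length is characterized by the teacher alone. It is comparable to the area above the final loss, whatever the parameter count, the data entropy, or the amount of structure still unlearned. This proves a form of the interpretation proposed in [1]. It also exposes a cost of training the teacher alongside the student, since the early samples must be paid for and then contradicted.

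The Bayesian results hold in expectation over the prior, and they are not theorems about transformers trained with Adam. If one sample is a whole sequence, $\ln R$ can grow with the context length. We do not know whether $A(3T)$ can be replaced by $A(T)$ in Theorem 3.1 at the price of a larger constant. Finally, iso-loss projection lets the teacher observe the student, which breaks the product structure in (1). Proposition 4.1 still applies to it, but we do not know how much of the reverse area such feedback saves.

## References

[1] S. Qiu, M. Finzi, Y. Zheng, K. Zhang, A. G. Wilson. Requential coding: Pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.

[2] M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter, A. G. Wilson. From entropy to epiplexity: Rethinking information for computationally bounded intelligence. arXiv:2601.03220, 2026.

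[3] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.

[4] L. Blier, Y. Ollivier. The description length of deep learning models. *NeurIPS*, 2018.

[5] E. Donoway, H. Joren, F. Roger, J. Leike. Excess description length of learning generalizable predictors. arXiv:2601.04728, 2026.

[6] A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37, 1991.

[7] B. Clarke, A. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* 41, 1994.

[8] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 1997.

[9] W. Bialek, I. Nemenman, N. Tishby. Predictability, complexity, and learning. *Neural Computation* 13, 2001.

[10] B. Chazelle, C. Wang. Self-sustaining iterated learning. arXiv:1609.03960, 2016.

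[11] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.

[12] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013.

[13] H. J. Jeon, B. Van Roy. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.

[14] V. Vovk. Testing randomness online. *Statistical Science* 36, 2021.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix Outline

Appendix A collects notation and elementary inequalities. Appendix B proves Theorem 3.3 and the upper bounds. Appendix C proves Proposition 4.1 and the lower bounds. Appendix D derives the corollaries and solves the Gaussian model. Appendix E treats gradient flow.

## A Preliminaries

Write $F(q_1,\ldots,q_n)=\mathrm{KL}(q_1\otimes\cdots\otimes q_n\|M)$. Since $M$ is exchangeable, $F$ is symmetric. For independent $Y_i\sim q_i$, the chain rule gives

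$$F(q_1,\ldots,q_n,q)-F(q_1,\ldots,q_n)=\mathbb E\,\mathrm{KL}\bigl(q\,\|\,M(\cdot\mid Y_1,\ldots,Y_n)\bigr)\ge0. \tag{3}$$

Let $J(q,q')=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)$. Any two mixtures of members of $\mathcal P$ satisfy the hypothesis of the following standard lemma.

**Lemma A.1.** *If $|\ln(q'/q)|\le b$, then*

1. $\mathbb E_q\ln^2(q'/q)\le(2+b)\,\mathrm{KL}(q\|q')$;
2. $\chi^2(q'\|q)\le R\,J(q,q')$;
3. $\mathrm{KL}(q'\|q)\le(1+b)\,\mathrm{KL}(q\|q')$.

*Proof.* With $z=\ln(q'/q)$,

$$\mathrm{KL}(q\|q')=\mathbb E_q[e^z-1-z],\qquad \mathrm{KL}(q'\|q)=\mathbb E_q[ze^z-e^z+1].$$

For the first claim, use $e^z-1-z\ge z^2/(2+|z|)$. This is clear for $z\ge0$. For $z=-v<0$ it is the inequality $e^{-v}\ge(2-v)/(2+v)$.

For the second, use $(e^z-1)^2\le R\,z(e^z-1)$.

For the third, both integrands vanish to first order at $0$, and their second derivatives satisfy $(1+z)e^z\le(1+b)e^z$. ∎

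## B Upper Bounds

### B.1 One Sample versus Two

Set $\alpha=1/(2+2b)$.

**Lemma B.1.** *Let $\nu$ be a finite nonzero measure on $\mathcal P$, let $q$ be admissible, and let $X,Y\sim q$ be independent. Define*

$$f(x)=\int\frac{p(x)}{q(x)}\,\nu(dp),\qquad g(x,y)=\int\frac{p(x)p(y)}{q(x)q(y)}\,\nu(dp).$$

*Then $\ln\mathbb E[g(X,Y)^\alpha]\le\alpha\,\mathbb E\ln f(X)$.*

*Proof.* Scale $\nu$ so that $\mathbb E\ln f(X)=0$. The values of $\ln f$ lie in an interval of length $2b$, so $\ln f\le2b$.

We have $g(x,y)/f(x)=q_x(y)/q(y)$, where $q_x$ is the mixture with weights proportional to $p(x)\nu(dp)$. Put

$$u=\ln g(X,Y),\qquad z=u-\ln f(X),\qquad \delta=\mathbb E\,\mathrm{KL}(q\|q_X).$$

Then $u\le3b$ and $\mathbb Eu=\mathbb Ez=-\delta$. By Lemma A.1, $\mathbb Ez^2\le(2+b)\delta$.

The function $u$ is symmetric in $X$ and $Y$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}u\le\mathbb E\operatorname{Var}(u\mid X)+\mathbb E\operatorname{Var}(u\mid Y)=2\,\mathbb E\operatorname{Var}(z\mid X)\le2\operatorname{Var}z.$$

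Hence $\mathbb Eu^2\le2\,\mathbb Ez^2\le2(2+b)\delta$.

For $0\le c<3$ and $y\le c$, we have $e^y\le1+y+y^2/(2(1-c/3))$. Apply this with $y=\alpha u$ and $c=3\alpha b$. Since $1-\alpha b=\alpha(2+b)$,

$$\mathbb Ee^{\alpha u}\le1-\alpha\delta+\frac{2\alpha^2(2+b)\delta}{2\alpha(2+b)}=1.\qquad∎$$

### B.2 Tensorization

*Proof of Theorem 3.3.* Let $Y_i,Y_i'\sim q_i$ all be independent. For $0\le j\le n$, define

$$G_j=\int\prod_{i\le n}\frac{p(Y_i)}{q_i(Y_i)}\prod_{i\le j}\frac{p(Y_i')}{q_i(Y_i')}\,\pi(dp),\qquad a_j=\mathbb E_{\le j}\exp\bigl(\alpha\,\mathbb E_{>j}\ln G_j\bigr).$$

Subscripts on $\mathbb E$ indicate which pairs $(Y_i,Y_i')$ are integrated out. Fix the pairs with index below $j$. Then

$$\ln\mathbb E_j\exp(\alpha\,\mathbb E_{>j}\ln G_j)\ \le\ \mathbb E_{>j}\ln\mathbb E_jG_j^\alpha\ \le\ \alpha\,\mathbb E_{\ge j}\ln G_{j-1}.$$

The first step uses convexity of $\psi\mapsto\ln\mathbb E_je^\psi$. The second is Lemma B.1, with $\nu$ equal to $\pi$ weighted by all factors of index other than $j$.

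Thus $a_j\le a_{j-1}$, and

$$\mathbb E_\mu(M/\mu)^\alpha=a_n\le a_0=e^{-\alpha F(q_1,\ldots,q_n)}.$$

On the other hand, Jensen's inequality under $\rho$ gives

$$\ln\mathbb E_\mu(M/\mu)^\alpha\ge-\alpha\,\mathrm{KL}(\rho\|M)-(1-\alpha)\,\mathrm{KL}(\rho\|\mu).$$

Since $(1-\alpha)/\alpha=1+2b$, the theorem follows. ∎

### B.3 From the Triangle Inequality to the Loss Curve

**Proposition B.2.** *Let $t_1,\ldots,t_n\le N$ and $N'=N+2n$. Then*

$$\mathbb EF(Q_{t_1},\ldots,Q_{t_n})\le\sum_{t<N}(h_t-h_{N'})+(2+4b)\sum_{i\le n}(h_{t_i}-h_{N'}).$$

*Proof.* Condition on $Z_{<N}$. Apply Theorem 3.3 with $q_i=Q_{t_i}$, taking $\rho$ to be the conditional law of $Z_N,\ldots,Z_{N'-1}$. By exchangeability,

$$\mathbb E\,\mathrm{KL}(\rho\|M)=I(Z_{<N};Z_N,\ldots,Z_{N'-1})=\sum_{t<N}(h_t-h_{t+2n}),$$

$$\mathbb E\,\mathrm{KL}(\rho\|\mu)=2\sum_{i\le n}h_{t_i}-\sum_{t=N}^{N'-1}h_t.$$

Every subtracted loss is at least $h_{N'}$. ∎

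Taking $N=n=T$ and $t_i=i-1$ proves the upper bound in Theorem 3.1.

Taking $N=T$ and every $t_i=T$ proves (2), because $T(h_T-h_{T+2n})\le A(T+2n)$.

### B.4 The Sharp Upper Bound

Fix an integer $k\ge2$, and put $n=kT$, $N=k^2T$ and $N'=N+2n+2T$. Define

$$C(j,t)=\mathbb EF(\underbrace{Q_N,\ldots,Q_N}_{j},Q_0,\ldots,Q_{t-1}).$$

Equation (2) and Proposition B.2 give

$$C(n,0)\le\Bigl(1+\frac{2+4b}{k}\Bigr)A(N'),\qquad C(n,T)\le(3+4b)A(N'). \tag{4}$$

For the second bound, note that $T+n\le N$. Hence $\sum_{t<T}(h_t-h_{N'})+n(h_N-h_{N'})\le A(N')$.

Let $P_{j,t}$ be the Bayesian predictive distribution after $j$ samples from $Q_N$ and the samples $X_{<t}$. By (3) and symmetry,

$$C(j,t+1)-C(j,t)=\mathbb E\,\mathrm{KL}(Q_t\|P_{j,t}),\qquad C(j+1,t)-C(j,t)=\mathbb E\,\mathrm{KL}(Q_N\|P_{j,t}).$$

So for every $j<n$,

$$L(T)=C(0,T)\le C(j,T)\le C(n,0)+\sum_{t<T}\mathbb E\,\mathrm{KL}(Q_t\|P_{j,t}). \tag{5}$$

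Telescoping in $j$ shows that the pretrained student stays close to $Q_N$ on average:

$$D:=\frac1n\sum_{j<n}\sum_{t<T}\mathbb E\,\mathrm{KL}(Q_N\|P_{j,t})\le\frac Tn\,C(n,T)\le\frac{3+4b}{k}A(N'). \tag{6}$$

For any mixture $P$,

$$\mathrm{KL}(Q_t\|P)=\mathrm{KL}(Q_t\|Q_N)+\mathrm{KL}(Q_N\|P)+\sum_x\bigl(Q_t(x)-Q_N(x)\bigr)\ln\frac{Q_N(x)}{P(x)}.$$

By Cauchy–Schwarz under $Q_N$ and Lemma A.1, the last sum is at most

$$\sqrt{R(2+b)\,J(Q_t,Q_N)\,\mathrm{KL}(Q_N\|P)}.$$

Insert this into (5), average over $j<n$, and apply Cauchy–Schwarz again. We obtain

$$L(T)\le C(n,0)+\widetilde A(N)+D+\sqrt{R(2+b)\,S(N)\,D}.$$

Now use (4) and (6), together with $5+8b\le8e^b$ and $(2+b)(3+4b)\le9e^b$. This gives

$$L(T)\le\Bigl(1+\frac{8R}{k}+\frac{3R}{\sqrt k}\Bigr)S(N').$$

For $k=\lceil25R^2/\varepsilon^2\rceil$, the factor is at most $1+\varepsilon$. Also $N'\le(k+2)^2T\le784(R/\varepsilon)^4T\le KT$. This proves the upper bound in Theorem 3.2. ∎

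## C Lower Bounds

### C.1 The First Payment

**Lemma C.1.** *Suppose a model determined by a random variable $U$ has expected loss $\ell$ on a fresh sample from $p$. Then $I(U;p)\ge A(s)-s(\ell-h_s)$ for every $s\ge0$.*

*Proof.* Let $Z'$ consist of $s$ fresh samples, independent of $U$ given $p$. Then $H(Z')=A(s)+sh_s$. Coding each sample with the model shows that $H(Z'\mid U)\le s\ell$. Finally, $I(U;p)\ge I(U;Z')$ by data processing. ∎

*Proof of Proposition 4.1.* Let $U$ consist of the message and the shared randomness $\omega$. The expected length is at least $H(\text{message}\mid\omega)$. Since $\omega$ is independent of $p$, this is at least $I(U;p)$. Apply Lemma C.1. ∎

**Lemma C.2.** *Let a student with any update rule receive $X_a,\ldots,X_{T-1}$. If $n=T-\max(a,s)\ge1$, its expected cumulative KL is at least $\frac{n}{n+s}A(s)$.*

*Proof.* By conditioning on its seed, we may take the rule to be deterministic. Let $c_t$ be the expected KL at the step that uses $Q_t$, and let $C=\sum_tc_t$.

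Fix $t$ with $\max(a,s)\le t<T$, and let $U=(X_a,\ldots,X_{t-1})$. The cost before step $t$ is the expected divergence of the law of $U$ given $Z$ from a fixed law. Hence $C\ge I(U;Z)\ge I(U;p)$.

Given $Z_{<t}$ and $U$, the fresh sample $Z_t$ has law $Q_t$. Therefore

$$\text{the student's expected loss at step }t\text{ is }h_t+c_t. \tag{7}$$

Since $h_t\le h_s$, Lemma C.1 gives $C+sc_t\ge A(s)$. Summing over the $n$ values of $t$ yields $(n+s)C\ge nA(s)$. ∎

Taking $a=0$ and $s=\lfloor T/2\rfloor$ proves the lower bound in Theorem 3.1.

### C.2 The Second Payment

An exchangeable reference must pay for any drift in its target. The proof uses a test martingale of the kind used to test exchangeability [14].

**Lemma C.3.** *Let $W$ be an exchangeable law on $\mathcal X^m$, and let $q_0,\ldots,q_{m-1}$ be mixtures of members of $\mathcal P$. With $\bar q_t=\frac1{m-t}\sum_{j\ge t}q_j$,*

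$$\mathrm{KL}(q_0\otimes\cdots\otimes q_{m-1}\|W)\ge\sum_{t<m}\mathrm{KL}(q_t\|\bar q_t).$$

*Proof.* Put $g_t=q_t/\bar q_t$ and

$$e_t(x)=\frac{g_t(x_t)}{\frac1{m-t}\sum_{j\ge t}g_t(x_j)}.$$

Under $W$, condition on $x_{<t}$ and the multiset of the remaining coordinates. This determines $e_0,\ldots,e_{t-1}$. It also makes $x_t$ a uniform draw from the multiset, so $e_t$ has conditional mean $1$. Thus $\mathbb E_W\prod_te_t=1$.

By the variational formula for KL, the left side of the lemma is at least $\sum_t\mathbb E\ln e_t$, with expectations under the product law. The numerator of $e_t$ has expected logarithm $\mathrm{KL}(q_t\|\bar q_t)$. The denominator has mean $1$, so its expected logarithm is at most $0$. ∎

### C.3 The Sharp Lower Bound

Fix integers $k,s\ge1$, and put $m=(k+1)s$ and $T'=(2k+1)s$. In (1) at horizon $T'$, reveal $X_m,\ldots,X_{T'-1}$ first. By Lemma C.2, these samples cost at least $\frac{k}{k+1}A(s)$.

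Conditioned on them, $M$ is exchangeable on the first $m$ coordinates. Apply Lemma C.3 and keep only the terms with $t<s$:

$$L(T')\ge\frac{k}{k+1}A(s)+\sum_{t<s}\mathbb E\,\mathrm{KL}(Q_t\|\bar Q_t),\qquad \bar Q_t=\frac1{m-t}\sum_{j=t}^{m-1}Q_j.$$

Define

$$\chi_{tj}=\sum_x\frac{(Q_t(x)-Q_s(x))(Q_j(x)-Q_s(x))}{Q_s(x)}.$$

The inequality $\ln y\le y-1$, applied to $y=\bar Q_t/Q_s$, gives

$$\mathrm{KL}(Q_t\|\bar Q_t)\ge\mathrm{KL}(Q_t\|Q_s)-\frac1{m-t}\sum_{j=t}^{m-1}\chi_{tj}.$$

For $t<s\le j$, the martingale property gives $\mathbb E\chi_{tj}=0$. For $t,j<s$, we have $|\chi_{tj}|\le(\chi_{tt}+\chi_{jj})/2$ and $m-t\ge ks$. The subtracted terms therefore have total expectation at most

$$\frac1k\sum_{t<s}\mathbb E\,\chi^2(Q_t\|Q_s)\le\frac Rk\,S(s),$$

by Lemma A.1. It follows that

$$L\bigl((2k+1)s\bigr)\ge(1-2R/k)\,S(s).$$

Take $k=\lceil2R/\varepsilon\rceil$, so that $2k+1\le K$, and take $s=\lfloor T/K\rfloor$. The case $s=0$ is trivial. Since $L$ is nondecreasing, this completes the proof of Theorem 3.2. ∎

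## D Consequences

By (7) and averaging, some $t\in[\lfloor T/2\rfloor,T)$ satisfies

$$\text{expected loss of }P_t\ \le\ h_{\lfloor T/2\rfloor}+\frac{2L(T)}T\ \le\ h_T+\frac{2A(T)+2L(T)}T. \tag{8}$$

### D.1 Power Laws

*Proof of Corollary 4.2.* Summation gives $A(T)\sim\frac{c\beta}{1-\beta}T^{1-\beta}$, so Theorem 3.1 gives the growth rate.

For large $T$, the checkpoint in (8) has loss at most $h_\infty+C\,cT^{-\beta}$, where $C$ depends only on $\beta$ and $R$. This is at most $h_s$ for $s=\lfloor\eta T\rfloor$, if $\eta=\eta(\beta,R)>0$ is small enough. By Proposition 4.1, every code with that loss has length at least $A(s)$, and $A(s)\ge c'L(T)$. ∎

### D.2 Slowly Growing Areas

*Proof of Corollary 4.3.* We first show that $S$ also grows slowly. By Jensen's inequality,

$$\mathbb E\Bigl[\ln\frac{Q_T(x)}{Q_{2T}(x)}\Bigm|Z_{<T}\Bigr]\ge0\qquad\text{for each }x.$$

Since $Q_t\le RQ_T$, it follows for $t<T$ that

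$$\mathbb E\,\mathrm{KL}(Q_t\|Q_{2T})-\mathbb E\,\mathrm{KL}(Q_t\|Q_T)\le R\,\mathbb E\,\mathrm{KL}(Q_T\|Q_{2T}).$$

Combining this with part 3 of Lemma A.1 gives

$$\widetilde A(2T)-\widetilde A(T)\le R(1+b)\bigl(A(2T)-A(T)\bigr).$$

Hence $S(2T)/S(T)\to1$. By monotonicity, rescaling time by any fixed factor changes $A$ and $S$ by a factor $1+o(1)$.

Part 1 now follows from Theorem 3.2, and part 2 follows from (2).

For part 3, the requential student is covered by (8). For the frozen teacher, the argument for (7) gives a checkpoint with loss at most $h_T+L_{\mathrm{frozen}}(T,n)/n$. Conversely, Proposition 4.1 with $s=\lfloor T/K\rfloor$ shows that any code with such a loss has length at least $(1-o(1))A(T)-O(A(T))/K$. Let $T\to\infty$, and then let $K\to\infty$.

Now let $\mathcal X$ be finite. Implied constants below may depend on the prior. All mixtures are bounded below by $\min_xQ_0(x)/R>0$. Let $\hat p_t$ be the empirical distribution of $Z_{<t}$. Then $Q_t-\hat p_t=\mathbb E[p-\hat p_t\mid Z_{<t}]$, so

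$$\mathbb E\|Q_t-p\|^3\le8\,\mathbb E\|\hat p_t-p\|^3=O(t^{-3/2}).$$

In particular, $\mathbb E\,\mathrm{KL}(p\|Q_t)=O(1/t)$. This gives

$$I(p;Z_{<T})=A(T)+T\,\mathbb E\,\mathrm{KL}(p\|Q_T)=A(T)+O(1),$$

$$A(2T)-A(T)\le2T(h_T-h_{2T})=O(1).$$

The hypothesis therefore holds whenever the information diverges.

Finally, the two KL integrands in the proof of Lemma A.1 differ by $O(|z|^3)$. Thus

$$|\widetilde A(T)-A(T)|\le O(1)\sum_{t<T}\mathbb E\|Q_t-Q_T\|^3=O(1).\qquad∎$$

### D.3 Gaussian Models

*Proof of Proposition 4.4.* All divergences add over coordinates, so fix one with prior variance $\lambda$. Put $v_t=\lambda/(1+\lambda t)$. Then

$$Q_t=\mathcal N(m_t,1+v_t),\qquad P_t=\mathcal N(m_t',1+v_t),$$

where $m_t=v_t\sum_{s<t}Z_s$ and $m_t'=v_t\sum_{s<t}X_s$. The variables $Z_s-X_s$ are martingale differences with variance $2(1+v_s)$. Also $1+v_{t-1}=1/(1-v_t)$. Hence

$$\mathbb E\,\mathrm{KL}(Q_t\|P_t)=\frac{v_t^2}{1+v_t}\sum_{s<t}(1+v_s),$$

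$$A(t)-A(t-1)=t(h_{t-1}-h_t)=-\frac t2\ln(1-v_t^2).$$

Since $v_s\le\min(\max_i\lambda_i,1/s)$, the ratio of these quantities is $2+O(t^{-1}\ln t)$, uniformly over coordinates. Each coordinate contributes $(\frac12+o(1))\ln T$ to $A(T)$, so $A(T)\to\infty$. The total increments of $A$ are bounded, because $tv_t^2\le\lambda$. Summing over coordinates and time proves part 1.

For part 2, the best student is the conditional law of $X_t$ given $X_{<t}$, which factorizes over coordinates. With $\sigma_t=\operatorname{Var}(m_t\mid X_{<t})$, its cost at step $t$ is

$$\tfrac12\ln\Bigl(1+\frac{\sigma_t}{1+v_t}\Bigr).$$

The process $m_t$ has independent Gaussian increments of variance $v_tv_{t+1}$. The sample $X_t$ observes it with independent noise of variance $1+v_t$. The Kalman recursion is therefore

$$\sigma_{t+1}=\sigma_t-\frac{\sigma_t^2}{1+v_t+\sigma_t}+v_tv_{t+1}.$$

The sequence $y_t=t\sigma_t$ is bounded, since $\sigma_t\le\mathbb E(m_t-m_t')^2=O(1/t)$. It satisfies

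$$y_{t+1}=y_t+\frac{1+y_t-y_t^2}{t}+O(t^{-2}).$$

With $\gamma=(1+\sqrt5)/2$, we have $1+y-y^2=-(y-\gamma)(y+1/\gamma)$. So for large $t$,

$$|y_{t+1}-\gamma|\le\Bigl(1-\frac1{\gamma t}\Bigr)|y_t-\gamma|+O(t^{-2}).$$

Hence $y_t\to\gamma$, and the cost per coordinate is asymptotic to $\frac\gamma2\ln T$. ∎

## E Gradient Flow

*Proof of Proposition 4.5.* In a log-linear family,

$$\mathrm{KL}(p_w\|p_v)=h(v)-h(w)-\nabla h(w)\cdot(v-w), \tag{9}$$

which is convex in $v$. Let $u=w_T$. As in the regret analysis of online gradient descent [15], convexity gives

$$\frac{d}{dt}\tfrac12\|v_t-u\|^2\le\mathrm{KL}(Q_t\|Q_T)-\mathrm{KL}(Q_t\|P_t).$$

Integrating yields $L\le\frac12\|w_0-u\|^2+\widetilde A$. For the teacher, (9) gives the identity

$$\frac{d}{dt}\tfrac12\|w_t-u\|^2=h_T-h_t-\mathrm{KL}(Q_t\|Q_T).$$

So $\frac12\|w_0-u\|^2=A+\widetilde A$, and therefore $L\le A+2\widetilde A$.

It remains to bound $\widetilde A$. Since $h_t'=-\|\dot w_t\|^2$, integration by parts gives $A=\int_0^Tt\|\dot w_t\|^2dt$. By convexity, $\|\dot w_t\|$ is nonincreasing. Using (9) and $\int_0^T(w_t-u)\,dt=-\int_0^Tt\,\dot w_t\,dt$, we get

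$$\int_0^T\mathrm{KL}(Q_T\|Q_t)\,dt=A-\dot w_T\cdot\int_0^Tt\,\dot w_t\,dt\le2A.$$

Lemma A.1 then gives $\widetilde A\le2(1+b)A$, which proves the first claim.

If $\Psi$ has constant Hessian $H$, then $\ddot w=-H\dot w$. The lag $\Delta=w-v$ solves $\dot\Delta=\dot w-H\Delta$ with $\Delta_0=0$, so $\Delta_t=t\dot w_t$. Since $h_t''=2\dot w_t^\top H\dot w_t$,

$$\mathrm{KL}(Q_t\|P_t)=\tfrac12\Delta_t^\top H\Delta_t=\tfrac14t^2h_t''.$$

Integrating by parts gives $L(T)=\frac12A(T)+\frac14T^2h_T'\le\frac12A(T)$. ∎
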